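# A Fourth-Moment Test of the Manifold Hypothesis: Certifying Local Intrinsic Dimension with Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models (DMs) give fast estimates of local intrinsic dimension (LID), but the guarantees for these estimates assume that the data lies on a manifold. We show that a DM can test this assumption. The test uses one number, computed at one noise level: the variance of the denoising loss, minus twice its mean, plus three times the squared bias of the denoiser. We prove that this *defect* is non-negative for every data distribution. When it is inverse-polynomially small, there is a smooth manifold which passes close to most of the data, whose charts reproduce the noisy data distribution, and whose local dimension is the estimated LID. Under a moment bound the converse also holds. As a consequence, given a DM with small $L^2$ score error and a loss with bounded fourth moment, the manifold hypothesis can be tested at a chosen scale with polynomially many samples and network evaluations. When it holds, the same budget recovers the LID of most data exactly. None of our bounds depends on the ambient dimension.

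## 1 Introduction

According to the manifold hypothesis, data in $\mathbb R^D$ concentrates on submanifolds of much smaller dimension. The dimension of the submanifold through a datum is its *local intrinsic dimension* (LID). Kamkari et al. [2024] showed that a pre-trained diffusion model (DM) provides a cheap LID estimate, called FLIPD. However, an estimator returns a number whether or not a manifold exists. We therefore ask: given a DM and held-out data, can we tell whether the estimate is the dimension of a manifold that describes the data?

Current practice is to plot the estimate against the noise level and look for a knee, where the curve levels off. Theory shows that manifolds produce such plateaus when the score is exact and the noise is small [Kamkari et al., 2024, Leung et al., 2025, Seo et al., 2026]. The reverse inference is unreliable: in Section 4, data with one factor of variation has an arbitrarily long FLIPD plateau at $2$. The general test of Fefferman et al. [2016] makes no manifold assumption, but its sample size is exponential in the intrinsic dimension and its running time is doubly exponential.

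We answer the question by looking at the *fluctuations* of the denoising loss. On a flat $d$-dimensional manifold with constant density, the optimal loss is $\chi^2_d$, so its variance is twice its mean. We show that, after a bias correction, this is the extremal case of an inequality which holds for all distributions, and that near equality forces a manifold to exist.

Our contributions are: $(i)$ a fourth-moment inequality for optimal denoising, whose near-extremizers act as orthogonal projections (Theorem 3.1); $(ii)$ our main result, that the defect in this inequality is small if and only if the LID estimates are the dimensions of a manifold describing the data, with polynomial losses in both directions (Theorem 3.3); $(iii)$ a polynomial-cost test of the manifold hypothesis with a learned DM (Corollary 3.4); and $(iv)$ a proof that smooth manifolds pass this test at polynomially small noise levels (Proposition 4.1).

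## 2 Background and Related Work

### 2.1 Diffusion Models as Denoisers

**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, and $\|V\|_p=(\mathbb E|V|^p)^{1/p}$. Projections are orthogonal. The letter $C$ denotes absolute constants, which may change between occurrences. The data distribution $\mu$ is an arbitrary Borel probability measure on $\mathbb R^D$, and $X\sim\mu$. The vectors $Z,Z',\xi,\xi',\zeta$ are standard Gaussians, independent of each other and of $X$.

**Residuals.** Fix a noise level $\sigma=e^\delta$. Let $Y=X+\sigma Z$, with density $\varrho(\cdot,\delta)$ and score $s=\nabla\log\varrho(\cdot,\delta)$. The optimal denoiser is the posterior mean $m(y)=y+\sigma^2s(y)$, and we write $J=\nabla m$. Its residual is
$$r_x(z)=z+\sigma s(x+\sigma z)=\frac{m(x+\sigma z)-x}{\sigma},\qquad r=r_X(Z).$$
Differentiating the Gaussian kernel gives the standard identities
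$$r=Z-\mathbb E[Z\mid Y],\qquad \mathbb E[r\mid Y]=0,\qquad \mathbb E[rr^\top\mid Y]=J(Y).\tag{1}$$
In particular, $J$ is symmetric and positive semidefinite.

**Learned models.** A DM learns $\hat s\approx s$ by minimizing $\mathbb E|\hat r|^2$, where $\hat r_x(z)=z+\sigma\hat s(x+\sigma z)$ and $\hat r=\hat r_X(Z)$ [Vincent, 2011]. For a DDPM [Ho et al., 2020], $\sigma^2=(1-\bar\alpha_t)/\bar\alpha_t$, and $\hat r$ is the added noise minus the predicted noise.

### 2.2 Local Intrinsic Dimension and How to Verify It

**Estimating LID with DMs.** Building on LIDL [Tempczyk et al., 2022], Kamkari et al. [2024] estimate LID by
$$\mathrm{FLIPD}(x)=D+\frac{\partial}{\partial\delta}\log\varrho(x,\delta)=D+\sigma^2\big(\operatorname{tr}\nabla s(x)+|s(x)|^2\big).\tag{2}$$
They proved convergence to the LID as $\sigma\to0$ on affine subspaces. Leung et al. [2025] extended this to smooth manifolds. Seo et al. [2026] obtained an $O(\sigma^2)$ bias bound and a minimax rate $(n\sigma^d)^{-1}$ for estimating (2) from $n$ samples, leaving learned scores and varying dimension open. Other estimators use spectra [Stanczuk et al., 2024, Osada, 2026] or the denoising loss [Yeats et al., 2025]. The guarantees in these works take the manifold as given.

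**Testing the manifold hypothesis.** Fefferman et al. [2016] test from samples alone whether $\mu$ is close to a closed manifold with given dimension, volume and reach. Choi [2026] certifies a proposed manifold by checking its geometry directly. Our problem differs from theirs: we are given a DM, we do not constrain the volume, and we require the data to fill the manifold as well as lie near it.

**Rigidity results.** The theorems of Marstrand [1964] and Preiss [1987], and the square-function version of Tolsa and Toro [2015], deduce integer dimension and rectifiability from the masses of arbitrarily small balls. We instead work at a single scale, with constants independent of $D$. Our inequality is inspired by the fourth moment theorems on Wiener chaos [Nualart and Peccati, 2005, Nourdin and Peccati, 2009] and uses the same Gaussian calculus. Mohan et al. [2020] observed empirically that trained denoisers resemble projections.

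## 3 Method

We first replace FLIPD by a version which is stable under score error. We then define the defect, show what it certifies, and estimate it with a learned DM.

### 3.1 FLIPD Averaged over the Noise

An $L^2$ bound on $\hat s-s$ does not control the trace in (2), since a small, rapidly oscillating error can have a large divergence. We therefore take the slope in (2) along noisy copies of $x$:
$$\ell(x):=D+\frac{\partial}{\partial\delta}\,\mathbb E\log\varrho(x+e^\delta Z,\delta)=\mathbb E|r_x(Z)|^2,\qquad \bar\ell:=\mathbb E\,\ell(X).\tag{3}$$
The second equality is a known pointwise form of the I-MMSE relation [Kong et al., 2023], recalled in Appendix A. Thus $\ell$ is the denoising-loss estimator of Yeats et al. [2025]. This is the estimate that we certify.

### 3.2 A Fourth-Moment Inequality

We define the *defect* of $\mu$ at noise level $\sigma$ as
$$\Delta:=\mathbb E\Big[\operatorname{Var}\big(|r|^2\mid X\big)-2\,\ell(X)+3\,\big|\mathbb E[r\mid X]\big|^2\Big].\tag{4}$$
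Two noise draws per datum give an unbiased estimate, because $\Delta=\mathbb E\,T\big(r_X(Z),r_X(Z')\big)$ with
$$T(u,v):=\tfrac12\big(|u|^2-|v|^2\big)^2-|u|^2-|v|^2+3\langle u,v\rangle.$$

**Theorem 3.1 (Fourth-Moment Inequality).** *For every $\mu$ and $\sigma$, we have $\Delta\ge0$. Moreover, there is a measurable family of projections $P_x$ with $\operatorname{rank}P_x\le2\ell(x)+1$ such that*
$$\kappa(x)^2:=\mathbb E|r_x(Z)-P_xZ|^2+\mathbb E|J(x+\sigma Z)-P_x|^2$$
*satisfies*
$$\mathbb E\,\frac{\min(1,\kappa(X)^2)}{1+\ell(X)}\le C\Delta.\tag{5}$$

*Proof.* See Appendix B.1. ∎

Since $\mathbb E|P_xZ|^2=\operatorname{rank}P_x$, the triangle inequality gives
$$|\ell(x)-\operatorname{rank}P_x|\le3\kappa(x)\sqrt{1+\ell(x)}.\tag{6}$$
A small defect therefore forces most LID estimates to be close to integers.

### 3.3 The Defect as a Certificate for the Manifold Hypothesis

We now say what it means for a manifold to describe $\mu$ at one scale. Proximity is not enough, since a curve is also close to any surface containing it. We also cannot require $\mu$ to have a density on the manifold, since noise makes a fine discrete subset look like the whole manifold. We ask instead that, chart by chart, the noisy data look like a noisy wide Gaussian on a flat piece of the manifold.

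A *union of manifolds* is a set $\mathcal M\subset\mathbb R^D$ which is a smooth embedded submanifold near each of its points. Its components may have different dimensions. Let $0<\varepsilon\le1/4$. We say that $\mathcal M$ *follows* an affine subspace $\mathcal L$ at a point $a$ if $\operatorname{dist}(a,\mathcal L)\le\varepsilon\sigma$ and there is a smooth map $\varphi:\mathcal L\cap B(a,2\sigma)\to\mathbb R^D$ such that
$$\mathcal M\cap B(a,\sigma)=\operatorname{image}(\varphi)\cap B(a,\sigma),\qquad \|\nabla^k(\varphi-\mathrm{id})\|\le\varepsilon\sigma^{1-k}\quad(k=0,1,2).$$
Inside $B(a,\sigma)$, the set $\mathcal M$ is then a single, nearly flat sheet of dimension $\dim\mathcal L$, passing within $2\varepsilon\sigma$ of $a$.

**Definition 3.2.** An *$\varepsilon$-atlas* of $\mu$ at noise level $\sigma$ consists of a union of manifolds $\mathcal M$, a width $R\ge1/\varepsilon$, and a random chart $(c,Q)$. Here $c$ is a point, $Q$ is a projection, and $(X,c,Q)$ is independent of $(Z,\xi')$. With $X'=c+\sigma RQ\xi'$, we require:

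- **(A1)** With probability at least $1-\varepsilon$, $\mathcal M$ follows $c+\operatorname{ran}Q$ at every point of the segment $[X,X']$.
- **(A2)** The laws of $(c,Q,X+\sigma Z)$ and $(c,Q,X'+\sigma Z)$ are within $\varepsilon$ in total variation.

The atlas *confirms* $\ell$ if, in addition:

- **(A3)** With probability at least $1-\varepsilon$, $|\ell(X)-\operatorname{rank}Q|\le\varepsilon$.

By (A1), $\operatorname{rank}Q$ is the LID of the sheet passing by $X$, and this sheet extends for many multiples of $\sigma$. By (A2), moving the datum to a random point of the sheet cannot be detected after adding noise, even by an observer who knows the chart.

**Theorem 3.3 (Soundness and Completeness of the Defect).** *There is an absolute constant $C$ such that the following hold for all $D$, $\mu$, $\sigma$ and $0<\varepsilon\le1/4$.*

*(a) If $\Delta\le\big(\varepsilon/(2+\bar\ell)\big)^{C}$, then $\mu$ has an $\varepsilon$-atlas confirming $\ell$.*

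*(b) If $\mu$ has an $\varepsilon$-atlas confirming $\ell$, and $\mathbb E|r|^8\le K^4$ with $K\ge2$, then $\Delta\le K^C\varepsilon^{1/C}$.*

*Proof.* See Appendices B.3 and B.4. ∎

Part (a) makes no assumption on $\mu$. In part (b), $K$ measures the size of the loss; it is of order $d$ for a $\chi^2_d$ loss.

The main difficulty in (a) is to avoid exponential losses. Denoising moves a point by about $\sigma\sqrt d$ along a $d$-dimensional sheet, and Gaussians centred this far apart have exponentially small overlap. We therefore do not glue the projections of neighbouring data points together. Instead, we use $\mathbb E[r\mid Y]=0$ to show that the noisy data is almost invariant under long translations along $\operatorname{ran}P_X$. A single regularized denoiser is then close to an affine projection along entire segments, and we take $\mathcal M$ to be its ridge.

### 3.4 Testing with a Learned Diffusion Model

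Let $\hat\Delta$ be the average of $T(\hat r_X(Z),\hat r_X(Z'))$ over $n$ independent copies of $(X,Z,Z')$, using held-out data. Let $\hat\ell(x)$ be the average of $|\hat r_x(Z)|^2$ over $n$ noise draws. Neither requires differentiating the network. The *defect test* accepts when $\hat\Delta\le\frac12(\varepsilon/(2+K))^C$, with $C$ from Theorem 3.3 and $K$ as below.

**Corollary 3.4 (Polynomial-Cost Test).** *There is an absolute constant $C'$ with the following property. Suppose that $K\ge2$ and*
$$\mathbb E|\hat r|^8\le K^4,\qquad \sigma\|\hat s(Y)-s(Y)\|_2\le(\varepsilon/K)^{C'},\qquad n\ge(K/\varepsilon)^{C'}.$$

*(a) If $\mu$ has no $\varepsilon$-atlas confirming $\ell$, the test rejects with probability at least $1-\varepsilon$.*

*(b) If $\mu$ has an $(\varepsilon/K)^{C'}$-atlas confirming $\ell$, the test accepts with probability at least $1-\varepsilon$.*

*(c) For every $\varepsilon$-atlas confirming $\ell$, the integer nearest to $\hat\ell(X)$ equals $\operatorname{rank}Q$ with probability at least $1-2\varepsilon$.*

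*Proof.* See Appendix B.5. ∎

The network need not be smooth or a gradient field. Its architecture matters only through its score error and the size of its loss.

## 4 Examples

**Smooth manifolds pass.** The next result allows the data to have some thickness. It thus covers multiscale examples, such as a thin torus which looks like a circle at larger noise levels.

**Proposition 4.1.** *Let $\mathcal M$ be a compact union of manifolds of dimensions at most $d$, with reach at least $\tau\ge\sigma$. Let $X_0$ have a $C^1$ density $q$ on $\mathcal M$ with $\int_{\mathcal M}|\nabla q|\le1/\tau$, and suppose that $|X-X_0|\le\sigma^2/\tau$. Let $\mathcal S\subset\mathcal M$ be a finite $(\sigma^2/\tau)$-net, and put $K=2+d+\log|\mathcal S|$. Then $\mathbb E|r|^8\le CK^4$ and*
$$\Delta+\mathbb E\,|\ell(X)-\mathrm{LID}(X_0)|\le K^C(\sigma/\tau)^{1/C}.$$

*Proof.* See Appendix B.6. ∎

**Gaussians.** Let $\mu$ be Gaussian with covariance eigenvalues $\lambda_i$, and put $a_i=\lambda_i/(\lambda_i+\sigma^2)$. Appendix A shows that
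$$\bar\ell=\sum_ia_i,\qquad \Delta=\sum_ia_i(1-a_i)(1-2a_i+2a_i^2).\tag{7}$$
The last factor lies in $[1/2,1]$, so the defect is small exactly when $\sum_i a_i(1-a_i)$ is. This singles out the noise levels lying in wide spectral gaps, as in the multiscale experiment of Kamkari et al. [2024]. It also shows that an integer estimate is not enough: if every $a_i=j/D$, then $\bar\ell=j$ while $\Delta\to j$ as $D\to\infty$.

**A misleading knee.** Consider a moving edge, a one-dimensional version of the image families studied by Donoho and Grimes [2005]. Let $\mu$ be uniform on the vectors $x^{(k)}=(1,\dots,1,0,\dots,0)$ with $k$ ones, $0\le k\le D$. Since $|x^{(k)}-x^{(l)}|^2=|k-l|$,
$$\mathrm{FLIPD}(x^{(k)})=\frac{\sum_l|k-l|\,e^{-|k-l|/2\sigma^2}}{\sigma^2\sum_le^{-|k-l|/2\sigma^2}}\longrightarrow\frac{\int|t|e^{-|t|/2}\,\mathrm dt}{\int e^{-|t|/2}\,\mathrm dt}=2$$
when $1\ll\sigma^2\ll\min(k,D-k)$. For large $D$, most data points thus have a long plateau at $2$, although the position of the edge is the only factor of variation.

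The defect does not certify this value. For binary data, $m$ takes values in $[0,1]^D$, so the sign of each coordinate of $r_x(z)$ is fixed by $x$. Hence $|r_x(z)|\le|r_x(z)+r_x(-z)|$, which gives $\ell(x)\le4\kappa(x)^2$. By (5), $\Delta\ge\mathbb P(1\le\ell(X)\le3)/C$.

**Samples alone do not suffice.** Draw $L$ independent uniform centres from a very long interval. Let $\mu_0$ be uniform on them, and let $\mu_1=\mu_0*\mathcal N(0,\sigma^2)$. As the interval grows, the clusters separate, and by (7) the defects tend to $0$ and $1/8$. Yet $o(\sqrt L)$ samples are unlikely to use any centre twice, so in both cases they look uniform on the interval. Without the DM, no sample size depending only on $K$ and $\varepsilon$ can therefore estimate the defect.

## 5 Conclusions, Limitations, and Future Work

The mean of the denoising loss estimates LID, and we have shown that its variance and the denoiser's bias determine whether this estimate is the dimension of a manifold describing the data. This also gives a rule for choosing the noise level: use one at which the defect is small.

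Our exponents are not optimized, and we have run no experiments, so we do not claim that current image models meet the required thresholds. The test assumes an accurate DM and does not count the cost of training it. The certificate concerns $\ell$ rather than FLIPD at the clean datum, and it covers most data points rather than all of them. The manifold we construct need not be closed. It would be useful to know what geometry remains when $\Delta$ is only a small fraction of $\bar\ell$.

## A Explicit Formulas

**Equation 3.** Evaluate $s$ at $x+\sigma Z$. The chain rule and (2) give
$$\frac{\partial}{\partial\delta}\mathbb E\log\varrho(x+\sigma Z,\delta)=\mathbb E\big[\sigma^2\operatorname{tr}\nabla s+\sigma^2|s|^2+\sigma\langle Z,s\rangle\big].$$
By Gaussian integration by parts, the first and last terms have the same mean. Adding $D=\mathbb E|Z|^2$ yields $\mathbb E|Z+\sigma s|^2$.

**Equation 7.** Each term of (4) is additive over independent coordinates, so take $D=1$ and $X$ centred. Then $r=b+aZ$, where $b=-(1-a)X/\sigma$ and $\mathbb Eb^2=a(1-a)$. Thus $\bar\ell=a$ and $\operatorname{Var}(r^2\mid X)=4a^2b^2+2a^4$. It follows that
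$$\Delta=4a^3(1-a)+2a^4-2a+3a(1-a)=a(1-a)(1-2a+2a^2).$$

## B Proofs and Derivations

All statements are invariant under rescaling the data and the noise together, so we set $\sigma=1$.

### B.1 Proof of Theorem 3.1

For $k\ge1$, the tensor $\nabla^km(Y)$ is, up to sign, a conditional cumulant of $Z$ given $Y$. It therefore has moments of all orders, as does $r$. For $\mu$-almost every $x$, the function $f=r_x$ and its derivatives thus have all Gaussian moments, which justifies the integrations by parts below. Fix such an $x$, write $\ell=\ell(x)$, and note that $\nabla f=J(x+\cdot)$ is symmetric.

**The defect is a sum of squares.** Let $\nabla^*f=\langle f,Z\rangle-\operatorname{tr}\nabla f$. Gaussian integration by parts gives
$$\mathbb E_Z\nabla^*f=0,\qquad \mathbb E_Z\big[|f|^2\,\nabla^*f\big]=2\,\mathbb E_Z\langle f,(\nabla f)f\rangle,\qquad \mathbb E_Z(\nabla^*f)^2=\ell+\mathbb E_Z|\nabla f|^2.$$
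Put $G=|f|^2-\nabla^*f$ and $b=\mathbb E_Zf$, and define
$$\Delta_x:=\operatorname{Var}_ZG+3\big(\mathbb E_Z|\nabla f|^2-\ell+|b|^2\big).\tag{8}$$
The second term is non-negative by the Gaussian Poincaré inequality. Expanding the variance,
$$\Delta_x=\operatorname{Var}_Z|f|^2-2\ell+3|b|^2+4\,\mathbb E_Z\big[|\nabla f|^2-\langle f,(\nabla f)f\rangle\big].$$
By (1), $\mathbb E\langle r,J(Y)r\rangle=\mathbb E|J(Y)|^2$, so the last term vanishes on averaging over $x\sim\mu$. Hence $\Delta=\mathbb E\Delta_X\ge0$.

**Stability.** Let $\gamma^2=(1+\ell)\Delta_x$. It suffices to find $P_x$ with the stated rank bound and $\min(1,\kappa(x))\le C\gamma$. If $\gamma$ exceeds a small absolute constant, take $P_x=0$. Assume now that it does not.

Write the Hermite expansion as $f=\sum_{n\ge0}f_n=b+AZ+h$, where $A=\mathbb E_Z\nabla f$ is symmetric and $h=\sum_{n\ge2}f_n$. The second term of (8) equals $3\sum_{n\ge2}(n-1)\|f_n\|_2^2$, so
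$$\|h\|_2^2\le\|\nabla h\|_2^2=\sum_{n\ge2}n\|f_n\|_2^2\le\Delta_x.\tag{9}$$
Keeping only the components of degrees one and two of $G$ gives
$$|\mathbb E_Z\nabla G|^2+\tfrac12|\mathbb E_Z\nabla^2G|^2\le\operatorname{Var}_ZG\le\Delta_x.\tag{10}$$
The operator $\nabla^*$ raises the Hermite degree by one. Thus $\mathbb E_Z\nabla(\nabla^*f)=b$ and $\mathbb E_Z\nabla^2(\nabla^*f)=2A$. Writing $f^i$ for the coordinates of $f$, we obtain
$$\mathbb E_Z\nabla G=(2A-I)b+2\,\mathbb E_Z[(\nabla h)f],$$
$$\tfrac12\mathbb E_Z\nabla^2G=A^2-A+\mathbb E_Z(\nabla h)^2+\mathbb E_Z\sum_if^i\nabla^2f^i.$$
By (9), $|\mathbb E_Z[(\nabla h)f]|\le\sqrt{\ell\Delta_x}$ and $|\mathbb E_Z(\nabla h)^2|\le\Delta_x$. Orthogonality and Cauchy–Schwarz bound the remaining term:
$$\Big|\mathbb E_Z\sum_if^i\nabla^2f^i\Big|\le\sum_{n\ge0}\sqrt{(n+1)(n+2)}\,\|f_n\|_2\|f_{n+2}\|_2\le\sqrt{(2\ell+\Delta_x)\Delta_x}.$$
Equation (10) now gives $|A^2-A|+|(2A-I)b|\le C\gamma$.

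Let $P_x$ be the spectral projection of $A$ for the eigenvalues at least $1/2$. Then $|A-P_x|\le2|A^2-A|\le C\gamma$. Since $\gamma$ is small, all singular values of $2A-I$ are at least $1/2$, so $|b|\le C\gamma$. Therefore
$$\kappa(x)^2=|b|^2+2|A-P_x|^2+\|h\|_2^2+\|\nabla h\|_2^2\le C\gamma^2.$$
Finally, $\operatorname{rank}P_x\le2\ell+2\kappa(x)^2\le2\ell+1$. The construction is measurable in $x$. ∎

### B.2 Negligible Quantities

The remaining proofs have a size parameter $K\ge2$ and a small parameter $\eta\in(0,1]$. We call a number *negligible* if its absolute value is at most $K^C\eta^{1/C}$ for an absolute constant $C$. A random vector or matrix $V$ is negligible if $\alpha=\mathbb E\min(1,|V|)$ is. In that case $|V|\le\sqrt\alpha$ outside an event of probability at most $\sqrt\alpha$.

Sums and square roots of negligible quantities are negligible. By Jensen's inequality, $V$ is negligible whenever a conditional expectation of $|V|^2$ is. We also use two rules.

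- **(N1)** If $V$ is negligible and $\mathbb E|U|\le K^C$, then $|U||V|$ is negligible. Indeed, splitting at $|U|=\alpha^{-1/2}$ gives $\mathbb E\min(1,|U||V|)\le(1+\mathbb E|U|)\sqrt\alpha$.
- **(N2)** If $V$ is negligible, $p\in\{1,2\}$ and $\mathbb E|V|^{2p}\le K^C$, then $\mathbb E|V|^p\le\alpha+(\alpha\,\mathbb E|V|^{2p})^{1/2}$ is negligible.

Each proof applies these rules a fixed number of times, so all exponents remain absolute.

**Lemma B.1.** *If the random vectors $u_1,u_2,v_1,v_2$ have eighth moments at most $CK^4$, then*
$$|\mathbb ET(u_1,u_2)-\mathbb ET(v_1,v_2)|\le CK^{3/2}\max_i\|u_i-v_i\|_2.$$
*In particular, let $P$ be a random projection with $(X,P)$ independent of $(Z,Z')$. If $\mathbb E|r|^8+\mathbb E|PZ|^8\le CK^4$, then $\Delta\le CK^{3/2}\|r-PZ\|_2$.*

*Proof.* Use $|\nabla T(u,v)|\le C(1+|u|+|v|)^3$ and Cauchy–Schwarz. For the second claim, $\mathbb ET(PZ,PZ')=0$ because a $\chi^2$ variable has variance twice its mean. ∎

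### B.3 Proof of Theorem 3.3(a)

Set
$$K=\frac{2+\bar\ell}{\varepsilon},\qquad R=C_1K^2,\qquad\theta=\sqrt{1-1/R},\qquad\eta=K^{-C_0},$$
and assume that $\Delta\le\eta$. Every error below is at most $CK/R$ plus a negligible number. We first choose the absolute constant $C_1$ so that the terms $CK/R$ sum to at most $\varepsilon/2$. We then choose $C_0$ so that every negligible number is a sufficiently small multiple of $\varepsilon$.

Let $P=P_X$ and $j=\operatorname{rank}P$, so that $\mathbb Ej\le K$. Split the noisy datum as
$$Y=W+N,\qquad W=X+PZ,\qquad N=(I-P)Z.$$
Given $X$, the vectors $W$ and $N$ are independent. By (5) and (N1), $\kappa(X)$ is negligible. Together with (6), this shows that
$$m(Y)-W=r-PZ,\qquad J(Y)-P,\qquad \ell(X)-j\qquad\text{are negligible.}\tag{11}$$

**Step 1: sliding along the tangent directions.**

**Lemma B.2.** *There is a negligible number $\omega$ with the following property. Let $\Psi(w,n,v,M)$ be an $L$-Lipschitz function of three vectors and a matrix, with $|\Psi|\le1$. Then for all $t\ge0$,*
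$$\big|\mathbb E\Psi(W+tP\xi,N,P\xi,P)-\mathbb E\Psi(W,N,P\xi,P)\big|\le(1+L)(1+t)^2\omega.$$

*Proof.* Given $(X,N,\xi)$, the vector $W$ has law $\mathcal N(X,P)$. Differentiating its density with respect to the mean gives
$$\frac{\mathrm d}{\mathrm dt}\mathbb E\Psi(W+tP\xi,N,P\xi,P)=\mathbb E\langle PZ,\Phi_t(W,N,P)\rangle,$$
where
$$\Phi_t(w,n,M)=\mathbb E_\xi\big[\xi\,\Psi(w+tM\xi,n,M\xi,M)\big].$$
Bessel's inequality states that $|\mathbb E[\xi F(\xi)]|\le\|F(\xi)\|_2$, and we have $\|M\xi\|_2=|M|$. Hence $|\Phi_t|\le1$, and $\Phi_t$ is $CL(1+t)$-Lipschitz.

Since $\mathbb E[r\mid Y]=0$,
$$\mathbb E\big\langle r,\Phi_t\big(m(Y),\,Y-m(Y),\,J(Y)\big)\big\rangle=0.$$
Subtracting this identity, the absolute value of the derivative is at most
$$\mathbb E|r-PZ|+C(1+L)(1+t)\,\|r\|_2\,\big\|\min\big(1,|r-PZ|+|J(Y)-P|\big)\big\|_2.$$
By (11) and (N2), this is at most $(1+L)(1+t)$ times a negligible number which does not depend on $\Psi$ or $t$. Integrating in $t$ finishes the proof. ∎

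**Step 2: a Lipschitz denoiser.** The denoiser $m$ need not be Lipschitz, so we regularize it using the parametrization of Minty [1962]. Since $J\succeq0$, the map $\Gamma=\theta\,\mathrm{id}+(1-\theta)m$ is the gradient of a smooth, strongly convex function. It is therefore a diffeomorphism of $\mathbb R^D$. Define $\tilde m=m\circ\Gamma^{-1}$. Its Jacobian $J(\theta I+(1-\theta)J)^{-1}$ is symmetric, with norm at most $1/(1-\theta)\le2R$.

We have $\Gamma(Y)=W+\theta N+(1-\theta)(m(Y)-W)$ and $\tilde m(\Gamma(Y))=m(Y)$. Hence
$$|\tilde m(W+\theta N)-W|\le2|m(Y)-W|.\tag{12}$$
For a point $a$ and a projection $P_0$, define
$$F_{a,P_0}(z)=\tilde m(a+\theta z)-a-\theta P_0z,\qquad \beta(a,P_0)=\|F_{a,P_0}(Z')\|_2.$$
The function $F$ is $3R$-Lipschitz in $a$ and in $z$.

**Lemma B.3.** *The random variable $\mathbf 1_{\{j\le R\}}\sup_{0\le t\le2R}\beta(X+tP\xi,P)$ is negligible.*

*Proof.* Let $\Psi(w,n)=\min(1,|\tilde m(w+\theta n)-w|)$, which is $CR$-Lipschitz. By (11) and (12), $\mathbb E\Psi(W,N)$ is negligible. We claim that
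$$\sup_{\theta\le u\le3R}\mathbb E\big[\mathbf 1_{\{j\le R\}}\Psi(X+uPZ,N)\big]\quad\text{is negligible.}\tag{13}$$
For $u\ge1$, apply Lemma B.2 with $t=\sqrt{u^2-1}$. For $\theta\le u<1$ and $j\le R$, the density of $\mathcal N(0,u^2P)$ with respect to $\mathcal N(0,P)$ is at most $\theta^{-R}\le2$. This proves (13).

Let $\alpha(a,P_0)=\mathbb E\min(1,|F_{a,P_0}(Z')|)$. For $a=X+tP\xi$,
$$\min(1,|F_{a,P}(Z')|)=\Psi\big(X+P(t\xi+\theta Z'),\,(I-P)Z'\big).$$
Thus (13), with $u=\sqrt{t^2+\theta^2}$, shows that $\mathbf 1_{\{j\le R\}}\alpha(X+tP\xi,P)$ is negligible, uniformly in $t\in[0,2R]$.

If $\alpha\le1/2$, then $|F(Z')|$ has a median at most $1$, and Gaussian concentration gives $\mathbb E|F(Z')|^4\le CR^4$. It follows that $\beta^2\le\alpha+CR^2\sqrt\alpha$. In all cases, therefore, $\min(1,\beta^2)\le CR^2\sqrt\alpha$. Consequently,
$$b(t):=\mathbf 1_{\{j\le R\}}\min\big(1,\beta(X+tP\xi,P)\big)$$
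has negligible mean, uniformly in $t$. The function $b$ is $3R|P\xi|$-Lipschitz, so
$$\sup_t b(t)^2\le C(1+R|P\xi|)\int_0^{2R}b(t)\,\mathrm dt.$$
Rule (N1) finishes the proof. ∎

Choose a negligible $\beta_0>0$ such that the variable in Lemma B.3 exceeds $\beta_0$ with probability at most $\beta_0$. Call $(a,P_0)$ an *anchor* if $\beta(a,P_0)\le\beta_0$.

**Step 3: the manifold.** We use a ridge construction, as in Genovese et al. [2014] and Fefferman et al. [2016]. All $C^k$ norms use operator norms of derivatives.

**Lemma B.4.** *There is a union of manifolds $\mathcal M$ such that, for every anchor $(a,P_0)$,*
$$\mathcal M\cap B(a,3)=\{a+u+\psi(u):u\in\operatorname{ran}P_0,\ |u|<4\}\cap B(a,3),$$
*where $\psi$ is smooth, takes values in $\ker P_0$, and has $C^2$ norm at most $C\beta_0$.*

*Proof.* Let $g(y)=\mathbb E\,\tilde m(y+\theta Z')$. This map is smooth, with symmetric Jacobian. At an anchor, a Gaussian change of measure gives
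$$e(h):=g(a+h)-a-P_0h=\mathbb E\Big[F_{a,P_0}(Z')\exp\Big(\frac{\langle h,Z'\rangle}{\theta}-\frac{|h|^2}{2\theta^2}\Big)\Big].$$
For $|h|\le6$, the exponential and its derivatives of order at most three along unit vectors have $L^2$ norms at most $C$. By Cauchy–Schwarz, $e$ has $C^3$ norm at most $C\beta_0$ on this ball.

On $B(a,6)$, the eigenvalues of $\nabla g$ are therefore within $C\beta_0$ of $\{0,1\}$. Let $\Pi(y)$ be the spectral projection of $\nabla g(y)$ for the eigenvalues below $1/2$. Differentiating
$$\Pi(y)=\frac1{2\pi i}\oint_{|z|=1/2}(zI-\nabla g(y))^{-1}\,\mathrm dz$$
shows that $\Pi-(I-P_0)$ has $C^2$ norm at most $C\beta_0$ on $B(a,6)$. Let $\mathcal U$ be the union of the open balls $B(a,3)$ over all anchors, and define
$$\mathcal M=\{y\in\mathcal U:\ \Pi(y)(y-g(y))=0\}.$$

Fix an anchor. Write $y=a+u+n$ with $u\in\operatorname{ran}P_0$, $n\in\ker P_0$ and $|u|,|n|\le4$. Since $\|\Pi-(I-P_0)\|<1$, the map $I-P_0$ is injective on the range of $\Pi$. The equation $\Pi(y)(y-g(y))=0$ is thus equivalent to
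$$n=\Xi(u,n):=(I-P_0)\Big[\big(I-P_0-\Pi(y)\big)n+\Pi(y)\,e(u+n)\Big].$$
The map $\Xi$ has $C^2$ norm at most $C\beta_0$. For each $u$ it is a contraction of the ball $|n|\le4$, so it has a unique fixed point $\psi(u)$. The implicit function theorem makes $\psi$ smooth, and differentiating $\psi=\Xi(u,\psi)$ twice gives the claimed bound. Every point of $\mathcal M$ lies in some $B(a,3)$, so $\mathcal M$ is a union of manifolds. ∎

**Step 4: the charts.** Let $\vartheta=\theta/\sqrt2$ and $g_1(y)=\mathbb E\,\tilde m(y+\vartheta Z')$. Slide the datum, add noise, and denoise:
$$A=X+RP\xi,\qquad\Lambda=A+\vartheta\zeta,\qquad c=g_1(\Lambda).$$
Let $Q$ be the spectral projection of $\nabla g_1(\Lambda)$ for the eigenvalues at least $1/2$. The chart $(c,Q)$ is a function of $\Lambda$ alone.

Given $(X,\xi)$, the vector $V=F_{A,P}\big((\zeta+Z')/\sqrt2\big)$ has $L^2$ norm $\beta(A,P)$. Moreover,
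$$\mathbb E_{Z'}V=c-A-\vartheta P\zeta,\qquad\mathbb E_{Z'}\big[VZ'^\top\big]=\vartheta\big(\nabla g_1(\Lambda)-P\big).$$
Bessel's inequality gives
$$\mathbb E_\zeta\big[|c-A-\vartheta P\zeta|^2+\vartheta^2|\nabla g_1(\Lambda)-P|^2\big]\le\beta(A,P)^2.$$
Among all projections, $Q$ is nearest to $\nabla g_1(\Lambda)$ in Frobenius norm, so $|Q-P|\le2|\nabla g_1(\Lambda)-P|$. By Lemma B.3,
$$\mathbf 1_{\{j\le R\}}\big(|c-A-\vartheta P\zeta|+|Q-P|\big)\quad\text{is negligible.}\tag{14}$$
The excluded event has probability $\mathbb P(j>R)\le K/R$.

**Step 5: proof of (A1) and (A3).** Let $X'=c+RQ\xi'$ and $X^*=X+P(R\xi+\vartheta\zeta+R\xi')$. The pair $(X,X^*)$ has the law of $(X,X+tP\xi)$ with $t=\sqrt{2R^2+\vartheta^2}\le2R$. By Lemma B.3, (14) and (N1), there is a negligible number $\gamma$ such that the following hold outside an event of probability $K/R+\gamma$. First, $(a_0,P)$ is an anchor for every $a_0\in[X,X^*]$. Second,
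$$|c-A-\vartheta P\zeta|+R|(Q-P)\xi'|+|Q-P|\big(1+|X-c|+|X'-c|\big)\le\gamma.$$
On this event $\operatorname{rank}Q=j$, so (A3) follows from (11).

Let $\mathcal L=c+\operatorname{ran}Q$, and let $\pi$ be the projection onto $\mathcal L_0=X+\operatorname{ran}P$. The displayed bound shows that $\operatorname{dist}(X,\mathcal L)$, $\operatorname{dist}(c,\mathcal L_0)$ and $|X'-X^*|$ are at most $\gamma$. Each $a\in[X,X']$ is thus within $\gamma$ of $\mathcal L$ and of some $a_0\in[X,X^*]$. For $y\in\mathcal L$, we have $|\pi y-y|\le\gamma+|Q-P||y-c|$. Hence $\pi$ is an affine bijection from $\mathcal L$ to $\mathcal L_0$, and it is within $C\gamma$ of the identity in $C^2$ on $\mathcal L\cap B(a,2)$. The image of this set contains $\mathcal L_0\cap B(a_0,3/2)$.

Take $\psi$ from Lemma B.4 at the anchor $(a_0,P)$, and set $\varphi(y)=\pi y+\psi(\pi y-a_0)$. Its image agrees with $\mathcal M$ in $B(a,1)$, and $\varphi-\mathrm{id}$ has $C^2$ norm at most $C(\gamma+\beta_0)$. This proves (A1).

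**Step 6: proof of (A2).** Since the chart is a function of $\Lambda$, it suffices to compare $\mathbb E\phi(\Lambda,Y)$ and $\mathbb E\phi(\Lambda,X'+Z)$, uniformly over measurable $\phi$ with values in $[0,1]$. We use the standard bound (see Devroye et al. [2018])
$$\mathrm{TV}\big(\mathcal N(a_1,\Sigma_1),\mathcal N(a_2,\Sigma_2)\big)\le C\big|\Sigma_1^{-1/2}(a_2-a_1)\big|+C\big|\Sigma_1^{-1/2}(\Sigma_2-\Sigma_1)\Sigma_1^{-1/2}\big|.\tag{15}$$
Define
$$S(a,w,n)=\mathbb E\,\phi\big(a+\vartheta\zeta,\ w+\theta n+R^{-1/2}Z'\big),\qquad\bar S(a,n,M)=\mathbb E\,S(a,a+RM\xi',n).$$
By (15), $S$ is $C\sqrt R$-Lipschitz, and so $\bar S$ is $CR^{3/2}$-Lipschitz. We make three comparisons.

*From $\mathbb E\phi(\Lambda,Y)$ to $\mathbb ES(A,W,N)$.* Given $(X,\xi,\zeta)$, the vector $Y$ has law $\mathcal N(X,I)$, while $W+\theta N+R^{-1/2}Z'$ has law $\mathcal N(X,I+P/R)$. By (15), the two expectations differ by at most $C\,\mathbb E\sqrt j/R\le CK/R$.

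*From $\mathbb ES(A,W,N)$ to $\mathbb E\bar S(A,N,P)$.* Given $(X,Z)$, the laws of $A=X+RP\xi$ and $W+RP\xi$ are within $|PZ|/R$ in total variation. Up to an error $CK/R$, the difference of the two expectations is therefore
$$\mathbb E\Psi(W+RP\xi,N,P\xi,P),\qquad\text{where}\quad\Psi(w,n,v,M)=S(w,w-Rv,n)-\bar S(w,n,M).$$
By Lemma B.2, this differs negligibly from
$$\mathbb E\Psi(W,N,P\xi,P)=\mathbb ES(W,W-RP\xi,N)-\mathbb E\bar S(W,N,P),$$
which is zero by the definition of $\bar S$ and the symmetry of $\xi$.

*From $\mathbb E\bar S(A,N,P)$ to $\mathbb E\phi(\Lambda,X'+Z)$.* Given $(X,\xi,\zeta)$, the second argument of $\phi$ has law $\mathcal N(A,I+(R^2-\theta^2)P)$ in the first expectation and $\mathcal N(c,I+R^2Q)$ in the second. By (15), their distance is at most
$$C\Big(\frac{|P\zeta|}{R}+\frac{\sqrt j}{R^2}+|c-A-\vartheta P\zeta|+R^2|Q-P|\Big).$$
It is also at most $1$. By (14), its mean is at most $CK/R$ plus a negligible number.

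Adding the three errors proves (A2), and hence Theorem 3.3(a). ∎

### B.4 Proof of Theorem 3.3(b)

Take $\eta=\varepsilon$. Write $\mathcal C=(c,Q)$ and $j=\operatorname{rank}Q$. Let $P=Q$ on the event in (A3), and $P=0$ otherwise. Jensen's inequality gives $\mathbb E\ell(X)^4\le K^4$, so
$$\mathbb E|PZ|^8\le CK^4,\qquad\mathbb E|PZ|^2\ge\bar\ell-\varepsilon-K\sqrt\varepsilon.\tag{16}$$

**The tangential noise cannot be predicted.** Let $\varrho_{\mathcal C}$ be the density of $Y$ given $\mathcal C$, let $\varrho'_{\mathcal C}$ be the density of $\mathcal N(c,I+R^2Q)$, and put $u=\varrho_{\mathcal C}-\varrho'_{\mathcal C}$. By (A2), $\mathbb E\int|u|\le2\varepsilon$.

Let $e$ be a unit vector in $\operatorname{ran}Q$. Both densities are convolutions with the standard Gaussian, so $\int|\partial_e^2u|\le4$. Taylor's formula gives $\int|\partial_eu|\le\frac2h\int|u|+2h$ for all $h>0$. Optimizing over $h$ and using $\int|\partial_e\varrho'_{\mathcal C}|\le1/R$, we get
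$$\int|\partial_e\varrho_{\mathcal C}|\le\varepsilon+4\Big(\int|u|\Big)^{1/2}.$$
Now $\mathbb E[Z\mid Y,\mathcal C]=-\nabla\log\varrho_{\mathcal C}(Y)$. Summing over an orthonormal basis of $\operatorname{ran}Q$ gives
$$\mathbb E\,\frac{|\mathbb E[QZ\mid Y,\mathcal C]|}{1+j}\le C\sqrt\varepsilon.$$
Outside an event of probability $\varepsilon$, we have $j\le1+\ell(X)$. By (N1), $\mathbb E[QZ\mid Y,\mathcal C]$ is negligible.

**The tangential noise accounts for the whole loss.** Let $r'=Z-\mathbb E[Z\mid Y,\mathcal C]=r-\mathbb E[r\mid Y,\mathcal C]$, so that $\|r'\|_8\le2\|r\|_8$. We have just shown that $Qr'-PZ$ is negligible. By (N2), so is its $L^2$ norm. Orthogonality gives
$$\bar\ell=\mathbb E|r-r'|^2+\mathbb E|(I-Q)r'|^2+\mathbb E|Qr'|^2.$$
By (16), the last term is at least $\bar\ell$ minus a negligible number. The first two terms are therefore negligible, and so is $\|r-PZ\|_2$. Lemma B.1 finishes the proof. ∎

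### B.5 Proof of Corollary 3.4

Let $\varepsilon_s=\|\hat r-r\|_2$ be the score error. Since $\hat r-r$ is a function of $Y$, we have $r=\hat r-\mathbb E[\hat r\mid Y]$. Hence $\bar\ell\le K$ and $\mathbb E|r|^8\le(4K)^4$. Each term averaged in $\hat\Delta$ has second moment at most $CK^4$. Lemma B.1 and Cauchy–Schwarz give
$$\mathbb E|\hat\Delta-\Delta|\le C\Big(K^{3/2}\varepsilon_s+\frac{K^2}{\sqrt n}\Big),\qquad\mathbb E|\hat\ell(X)-\ell(X)|\le2\sqrt K\,\varepsilon_s+\frac K{\sqrt n}.$$
Let $\eta$ be twice the acceptance threshold. For large $C'$, Markov's inequality shows that each of $|\hat\Delta-\Delta|\le\eta/4$ and $|\hat\ell(X)-\ell(X)|<1/4$ holds with probability at least $1-\varepsilon$.

In case (a), Theorem 3.3(a) gives $\Delta>\eta$, so the test rejects on the first event. In case (b), Theorem 3.3(b) gives $\Delta\le\eta/4$ for large $C'$, so it accepts on that event. Part (c) follows from the second event and (A3). ∎

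### B.6 Proof of Proposition 4.1

Take $\eta=1/\tau$, with the noise independent of $(X,X_0)$. Let $P$ be the tangent projection at $X_0$, and put $Z_0=Y-X_0$. By Federer [1959, Theorem 4.18], $|(I-P)v|\le|v|^2/2\tau$ for all $v\in\mathcal M-X_0$. In particular, the second fundamental form has norm at most $1/\tau$, and the mean curvature vector $H$ (its trace) satisfies $|H|\le d/\tau$.

**A comparison denoiser.** Let $\hat x(Y)$ be a point of $\mathcal S$ nearest to $Y$. Put
$$U=1+|PZ_0|+\max_e|\langle Z_0,e\rangle|,$$
where $e$ ranges over the normalizations of the non-zero vectors $v$ and $(I-P)v$, for $v\in\mathcal S-X_0$. The Gaussian union bound gives $\mathbb EU^8\le CK^4$.

The vector $\hat v=\hat x-X_0$ minimizes
$$|v|^2-2\langle v,Z_0\rangle=|v-PZ_0|^2-2\langle(I-P)v,Z_0\rangle-|PZ_0|^2$$
over $\mathcal S-X_0$. Comparison with a net point within distance $1$ of $X_0$ gives $|\hat v|\le3U$. Following the geodesic from $X_0$ with velocity $PZ_0$ for unit time, and passing to a nearby net point, gives $v^*\in\mathcal S-X_0$ with $|v^*-PZ_0|\le U^2/\tau$. Comparison with $v^*$ yields
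$$|\hat v-PZ_0|^2\le\frac{U^4}{\tau^2}+\frac{2U^3}\tau+\frac{9U^3}\tau\le\frac{12U^4}\tau.$$
Thus $V=\hat x-X-PZ$ has negligible $L^2$ norm. Since $r=(\hat x-X)-\mathbb E[\hat x-X\mid Y]$, we obtain $\mathbb E|r|^8\le CK^4$ and
$$r-PZ=V-\mathbb E[V\mid Y]-\mathbb E[PZ\mid Y].\tag{17}$$

**The tangential noise.** Let $k$ be the standard Gaussian density. Then
$$\mathbb E\big|\mathbb E[PZ\mid Y]\big|=\int\big|\mathbb E[P\nabla k(y-X)]\big|\,\mathrm dy.$$
Second directional derivatives of $k$ have $L^1$ norm at most $C$, so replacing $X$ by $X_0$ changes the integral by at most $Cd/\tau$. The divergence theorem on $\mathcal M$ gives
$$\mathbb E[P\nabla k(y-X_0)]=\int_{\mathcal M}k(y-x)\big(\nabla q(x)+q(x)H(x)\big)\,\mathrm dx,$$
whose $L^1$ norm in $y$ is at most $(1+d)/\tau$.

By (17) and (N2), $\|r-PZ\|_2$ is negligible. Lemma B.1 now bounds $\Delta$. Finally,
$$\mathbb E|\ell(X)-\mathrm{LID}(X_0)|\le\mathbb E\big||r|^2-|PZ|^2\big|\le C\sqrt K\,\|r-PZ\|_2,$$
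which is also negligible. ∎
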